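# How Much Advice Does Spatiotemporal Online Allocation Need? Tight Bounds for Equal Throughputs

Claude

*Autonomous unpublished manuscript*

## Abstract

In spatiotemporal online allocation with deadline constraints (SOAD), a player finishes a workload on an $n$-point metric space while paying for service, movement and switching. The learning-augmented algorithm of Lechowicz et al. receives a suggested decision for every time slot. We determine how far correct advice can be shortened when all points have the same throughput.

Let the workload take $k$ slots. Normalize prices to $[1,\theta]$, and let $D$ and $\tau$ bound the costs of a move and a switch. With $r$ advice bits per slot of work, plus $O(\log\log 4\theta)$ bits in total, the optimal randomized competitive ratio for long workloads and worst-case metrics and horizons is
$$\Theta\Big(1+\tau+\min\big\{K,\sqrt{K\log n}\big\}\Big),\qquad K=\min\Big\{D,\frac{\log n}{r}\Big\}.$$
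The upper bound holds on every metric and meets the deadline with certainty. Time-varying metrics need exponentially more advice. There the ratio remains $\Theta(1+\tau+D)$ up to $r=n/4-2$, and it falls to $O(1+\tau)$ with $r=O(n)$.

## 1 Introduction

Lechowicz et al. [1] introduced SOAD to model tasks such as running a batch job across data centers whose carbon intensities fluctuate. The player may pause or migrate the job, at a cost, and must finish it by a deadline. The problem combines the movement costs of metrical task systems (MTS) with the long-term constraint of online search.

These two parent problems use different predictions. In online search, one number is usually predicted, such as the best price. In MTS, the prediction is usually a whole trajectory. Lechowicz et al. observe that the right choice for SOAD is unclear, and their algorithm ST-CLIP uses a trajectory. This is a large amount of information about the future, so we ask:

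> *What competitive ratio can be achieved for SOAD with a **limited amount of advice**?*

They also extend their guarantees, unchanged, to distances that vary over time. This raises a second question:

> *Does a **time-varying metric** require more advice than a static one?*

### 1.1 Related work

The closest result concerns online conversion with switching costs, a one-location version of the problem. There, best-price predictions cannot give exact optimality, and exact optimality needs advice linear in the input length [2]. This leaves open which constant or growing ratios are attainable, and how they depend on a metric. Without advice, the search problem alone forces a ratio of $\Omega(\sqrt\theta)$ [15]. For deterministic algorithms, temporal switching adds a linear term [3].

For MTS without a deadline, Emek et al. [4] show that $b\ge1$ bits per request give ratio $\Theta(1+(\log n)/b)$. We borrow their idea of reporting occasional checkpoints of an optimal schedule, and our curve has the same shape for $r\ge 1$. Sadek and Eliáš [5] allow errors in such checkpoints. Recent work studies predicted dual values for MTS and their compression [7, 8]. Mikkelsen [6] gives general advice lower bounds and shows that sublinear advice is no stronger than randomization in finite task systems.

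Awerbuch et al. [9] finish a job on intermittently available machines with few commitments, assuming that some machine is available for much longer than the job needs. We allow no such slack. Prediction with limited switching [10, 11] is also related, and our spatial lower bound uses the coin-flipping inputs familiar from that area. Our algorithm uses work functions [14], perturbed leaders [12], and trees containing several copies of each point [13].

### 1.2 Contributions

All results assume equal throughputs. Upper bounds hold for every metric and every integer workload length. Lower bounds are for sufficiently long workloads and worst-case metrics and horizons.

In Section 3 we present LEAD. Given bounds on the cost, range and prices of an unknown schedule, LEAD has at every moment completed at least as much work as that schedule. It lowers its acceptance threshold according to the money it has spent, whereas the pseudo-cost functions of [1] depend on the work completed.

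In Section 4 we prove the trade-off stated in the abstract. When $D\ge\log n$, two coarse numbers give ratio $O(\tau+\sqrt{D\log n})$, with no dependence on $\theta$. Improving the spatial term by more than a constant factor takes $\Omega(k(\log n)/D)$ bits. We also determine the ratio when only the optimal cost is known, and show where short advice attains the consistency–robustness curve of ST-CLIP up to constants.

In Section 5 we show that removing the dependence on $D$ takes $\Theta(n)$ bits per slot of work for time-varying metrics. For static metrics it takes $\Theta(\log n)$.

## 2 Problem Formulation, Challenges, and Preliminaries

### 2.1 SOAD with equal throughputs

We use the formulation of [1, §2.1] with every throughput equal to $1/k$, for an integer $k$. We multiply all costs by $k/L$. Thus our $\theta,D,\tau$ are the quantities $U/L,D/L,\tau/L$ of [1]. Logarithms are base 2.

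The player knows a metric $(X,d)$ on $n\ge2$ points, a start $s=u_0$, switching coefficients $\beta^{(u)}$, and a deadline $T\ge k$. In slot $t$ it sees prices $p_t:X\to[1,\theta]$. It then chooses a location $u_t$ and a work level $x_t\in[0,1]$. It must ensure $\sum_t x_t\ge k$. With $x_0=x_{T+1}=0$, its cost is
$$\sum_{t=1}^T\big(x_t\,p_t(u_t)+d(u_{t-1},u_t)\big)+\sum_{t=1}^{T+1}\sum_{u}\beta^{(u)}\big|x_t\mathbf 1[u_t=u]-x_{t-1}\mathbf 1[u_{t-1}=u]\big| .$$

### 2.2 Background and assumptions

As in [1], distances are at most $D$, we have $0\le\beta^{(u)}\le\tau$, and $D+2\tau\le\theta-1$. Hence $k\le\mathrm{OPT}\le2\theta k$. The competitive ratio is the supremum of $\mathbb E[\mathrm{ALG}]/\mathrm{OPT}$ over inputs fixed in advance. The deadline must be met for every outcome of the coins.

**Definition 2.1 (Advice).** An algorithm with $B$ bits of advice receives, before slot 1, a $B$-bit string chosen by an oracle that knows the input.

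Our lower bounds also let the oracle see the algorithm's coins. Our upper bounds do not need this. Advice is correct except in Corollary 4.4.

### 2.3 Challenges

A low-regret algorithm collects almost as many cheap slots as the optimum. Each missing slot may cost $\theta$ at the deadline, so a ratio independent of $\theta$ requires collecting at least as many. Chasing every cheap slot achieves this, but can cost $D$ per slot. The task is to avoid any shortfall while moving much less.

### 2.4 Preliminaries

Keep the locations of an optimal solution and work fully in the $k$ cheapest slots along them. We call the result the *reference schedule*. Its movement and service costs sum to at most OPT.

Our algorithms use $x_t\in\{0,1\}$ and stop after $k$ work slots. Their switching cost is therefore at most $2\tau k\le2\tau\,\mathrm{OPT}$. In upper bounds, "cost" will mean movement plus service. If an algorithm would idle when the remaining work equals the remaining time, it works in place. This *mandatory allocation* is never triggered under correct advice.

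Lower bounds use a standard counting argument.

**Lemma 2.2.** *Fix $r\ge0$ and $c>0$, and let $k\to\infty$. Suppose a random input has $\mathrm{OPT}\le C'$ with probability $1-o(1)$. Suppose every deterministic online rule without advice is feasible and costs less than $C$ with probability at most $2^{-(r+c)k}$. Then every randomized algorithm with $rk+o(k)$ bits has ratio at least $(1-o(1))C/C'$.*

*Proof.* Fix the coins and take a union bound over advice strings. With probability $1-o(1)$, both $\mathrm{ALG}\ge C$ and $\mathrm{OPT}\le C'$. By averaging, some input with $\mathrm{OPT}\le C'$ has $\mathbb E[\mathrm{ALG}]\ge(1-o(1))C$. ∎

## 3 LEAD: An Algorithm That Never Falls Behind

### 3.1 Algorithm description

LEAD takes a start $s$, a workload $k$, and bounds $0<\Delta\le M$. It stops after $k$ work slots.

**Definition 3.1.** A schedule with work levels in $\{0,1\}$ is *admissible* if it starts at $s$, stays within distance $\Delta$ of $s$, works in at most $k$ slots, works only at prices at most $\Delta$, and costs at most $M$.

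Put $Q=\sqrt{kM\Delta\log n}$. If $k\Delta\le Q$, LEAD simply works whenever some point within $\Delta$ of $s$ has price at most $\Delta$. Otherwise set
$$\rho=\frac{k\Delta}{Q}=\frac{Q}{M\log n}>1,\qquad h=\lceil\log\rho\rceil,$$
$$\Delta_j=2^{-j}\Delta,\qquad Q_i=2^{-i/2}Q,\qquad R_i=(2i+12)Q_i .$$

**The tree.** For $0\le j\le2h$, a level-$j$ node is a sequence of points $(v_0,\dots,v_j)$ with $v_0=s$ and $d(v_{l-1},v_l)\le\Delta_{l-1}$. Its ancestors are its prefixes, including itself. There are at most $n^j$ nodes at level $j$. The leaves are at level $2h$, and a leaf is located at its last point. Two leaves *split at level $j$* if $j$ is the first index at which they differ.

A node $(v_0,\dots,v_j)$ is *open* in slot $t$ if some point $u$, its *witness*, satisfies $d(u,v_j)\le2\Delta_j$ and $p_t(u)\le\Delta_j$. A witness of a node is also a witness of its parent. For a leaf $a$, let $e_t(a)=\Delta_j$, where $j$ is the level of its deepest open ancestor. Set $e_t(a)=\infty$ if there is none.

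**Algorithm 1 (LEAD).** Run phases $i=0,\dots,h$. Number the slots of each phase from 1. Phase $i$ proceeds as follows.

1. For $1\le j\le2h$, set
$$\varepsilon_j=\min\{1,2^{i-j}\},\qquad w_j=2^{i/2-j}\sqrt{\varepsilon_j}\,\frac QM,\qquad \kappa_j=\frac{\ln(1+n^{i+j})}{w_j}.$$
Let $\pi(a,b)=2w_j$ if leaves $a,b$ split at level $j$, and let $\pi(a,a)=0$.
2. For each level-$j$ node $\nu$ with $j\ge1$, draw a fresh independent $Z_\nu\in[0,w_j]$ with density proportional to $e^{-\kappa_jz}$. Let $\varphi(a)$ be the sum of these variables over the ancestors of $a$. Set $V_0\equiv0$.
3. In slot $t$, compute
$$g_t(a)=\Big(1-\frac{e_t(a)}{2\Delta_i}\Big)\ \text{ if }e_t(a)\le\Delta_i,\qquad g_t(a)=0\ \text{ otherwise},$$
$$V_t(a)=\max_b\{V_{t-1}(b)+g_t(b)-\pi(a,b)\}.$$
The *leader* $a_t$ maximizes the *score* $V_t+\varphi$. If $e_t(a_t)\le\Delta_i$, move to a witness of its deepest open ancestor and work there.
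4. If $i<h$, end the phase once the sum of $e_t(a_t)$ over its work slots reaches $6R_i$.

The tree can have $n^{O(\log k)}$ nodes. We do not claim polynomial running time.

### 3.2 Main result

**Theorem 3.2.** *For every outcome of its coins and at every time, LEAD has worked in at least as many slots as any admissible schedule. It stays within $2\Delta$ of $s$ and works only at prices at most $\Delta$. On every input, its expected cost is*
$$O\big(\min\{k\Delta,\ \sqrt{kM\Delta\log n}\}\big).$$

For example, consider $n$ intermittently available machines at mutual distance $k$, with price 1 when available and more than $k$ otherwise. With $\Delta=k$ and $M=2k$, LEAD finishes no later than the best single machine. It makes $O(\sqrt{k\log n})$ migrations in expectation.

### 3.3 Proof overview

In phase $i$, the leader's total gain is at most $R_i/\Delta_i$ below the work of any admissible schedule. The gain counts a costly work slot as less than one unit, although the slot completes a full unit. Spending therefore builds a lead. By the end of a phase, this lead covers the worst possible loss in the next phase. Phase 0 accepts every usable slot, so it needs no initial lead. The phase budgets and movement costs both sum to $O(Q)$. The full proof is in Appendix A.

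## 4 The Optimal Trade-off Between Advice and Cost

Write
$$f(x)=\min\{x,\sqrt{x\log n}\},\qquad \Gamma(r)=1+\tau+f\big(\min\{D,(\log n)/r\}\big),$$
where $(\log n)/0=\infty$.

### 4.1 Algorithm description

The advice always includes a number $M=2^jk$ with $\mathrm{OPT}\le M\le2\,\mathrm{OPT}$. Let $\underline p_t=\min_up_t(u)$, and call $\lfloor\log\underline p_t\rfloor$ the *class* of slot $t$.

**Algorithm 2 (two numbers).** If $D>M$, run $\mathrm{LEAD}(s,k,M,\Delta=M)$. Otherwise run $\mathrm{LEAD}(s,k,3M,\Delta=D)$, and apply the following *quota rule* to the slots with $\underline p_t>D$. The advice names a class $c^*$. For each $c\le c^*$, accept the first $\lfloor M/2^c\rfloor$ such slots of class $c$, working at a cheapest point.

**Algorithm 3 (checkpoints).** Put $N=\lceil5(\log n)/r\rceil$. The oracle cuts the reference schedule after every $N$ work slots, obtaining $m=\lceil k/N\rceil$ segments. For segment $l$ it gives the starting point $s_l$. It also gives $M_l$, the least multiple of $M/m$ exceeding the segment's cost. The player runs $\mathrm{LEAD}(s_l,N_l,M_l,\Delta=M_l)$ for $l=1,\dots,m$ in succession, where $N_l\le N$ is the segment's workload.

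### 4.2 Main results

**Theorem 4.1.** *For equal throughputs, every metric, and every $k\ge1$ and $r\ge0$, there is an $O(\Gamma(r))$-competitive randomized algorithm with $rk+O(\log\log4\theta)$ bits of advice.*

No algorithm improves this by more than an absolute constant.

**Theorem 4.2.** *Fix $n\ge2$, $r\ge0$, $D>0$, $\tau\ge0$ and $\theta\ge1+D+2\tau$. For all sufficiently large $k$, there are a uniform metric, switching coefficients and a horizon on which every randomized algorithm with $rk+o(k)$ bits of advice has ratio $\Omega(\Gamma(r))$.*

For $D\ge\log n$, the spatial term has three regimes.

| Bits per slot of work | Spatial term |
|---|---|
| $0\le r\le(\log n)/D$ | $\sqrt{D\log n}$ |
| $(\log n)/D\le r\le1$ | $(\log n)/\sqrt r$ |
| $1\le r\le\log n$ | $(\log n)/r$ |

A natural single-number prediction is the optimal cost.

**Theorem 4.3.** *Suppose throughputs are equal and the only advice is $\lceil\mathrm{OPT}\rceil$. The optimal randomized ratio, in the worst case over metrics, workload lengths and horizons, is $\Theta(1+\log\theta+\tau+f(D))$.*

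Finally, consider untrusted advice. An algorithm is $\alpha$-*consistent* if it is $\alpha$-competitive with correct advice. It is $\gamma$-*robust* if it is $\gamma$-competitive with any advice. For consistency $1+\epsilon$, [1] states robustness $O(\log n)\gamma^{(\epsilon)}$ for ST-CLIP, where $\gamma=\gamma^{(\epsilon)}$ solves
$$\gamma=\epsilon+\theta-\gamma(\theta-1+D)\ln\frac{\theta-1-D-2\tau}{\theta-\theta/\gamma-D-2\tau}.\tag{1}$$

**Corollary 4.4.** *Let throughputs be equal, let $\Gamma(r)\le\alpha=1+\epsilon\le\sqrt\theta$, and let $\gamma>0$ solve (1). With $rk+O(\log\log4\theta)$ bits, an algorithm can be $O(\alpha)$-consistent and $O(\gamma)$-robust.*

By Theorem 4.2, the condition $\alpha\ge\Gamma(r)$ is necessary up to a constant, whatever robustness is allowed.

*Remark.* Our proofs use no theorem of [1]. The term $\tau$ conflicts with the advice-free bound $O(\log n)\eta$ as printed in [1, §3]. For $\tau=(\theta-1)/4$ and $D\to0$, the equation for $\eta$ becomes $(1-1/\eta)e^{1/\eta}=(1-1/\theta)/2$, so $\eta<4/3$. Appendix B.2 gives a lower bound tending to $(\theta-1)/8$, already for $n=2$. Linear growth in $\tau$ agrees with [3].

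### 4.3 Proof overviews

For Theorem 4.1, Algorithm 2 costs $O(M(1+f(D)))$ and Algorithm 3 costs $O(Mf(N))$. The checkpoints need no time stamps, because LEAD finishes each segment no later than the reference does.

For Theorem 4.2, prices are independently cheap or expensive. The number of cheap slots that a rule can use without moving is binomial, so advice can raise it only by a large deviation. The optimum does better by choosing the best point in each block of time. The player pays for a move or an expensive slot for each unit of the difference. Full proofs are in Appendix B.

## 5 Generalization to Time-Varying Metrics

### 5.1 SOAD with time-varying distances

In the variant SOAD-T of [1, §5], slot $t$ also reveals a metric $d_t$ with distances at most $D$. Moving in that slot costs $d_t(u_{t-1},u_t)$. There is no bound on how much the metric changes between slots.

### 5.2 Main result

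**Theorem 5.1.** *Consider SOAD-T with equal throughputs.*

1. *Ratio $O(1+\tau+D)$ is achievable with $O(\log\log4\theta)$ bits.*
2. *Fix the parameters as in Theorem 4.2, with $0\le r\le n/4-2$. For all sufficiently large $k$, every randomized algorithm with $rk+o(k)$ bits has worst-case ratio $\Omega(1+\tau+D)$.*
3. *Ratio $O(1+\tau)$ is achievable with $O(nk+\log\log4\theta)$ bits.*

The difference from the static case is that the cheap route between two work slots can now pass through $\Omega(n)$ points, each requiring a blind choice. For the upper bound, we show that the set of points on a suitably pruned route suffices. Their order need not be transmitted. The proof is in Appendix C.

## 6 Conclusion

For equal throughputs, we have determined up to constants how the competitive ratio of SOAD depends on the amount of advice. Three questions remain. The first is whether Theorem 4.1 extends to unequal throughputs. The second is whether LEAD has a polynomial-time counterpart. The third is how the term $\tau$ changes for bounded horizons, since our lower bound for it uses $T$ exponential in $k$. The spatial lower bound for static metrics needs only $T=O(k)$.

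## References

[1] A. Lechowicz, N. Christianson, B. Sun, N. Bashir, M. Hajiesmaili, A. Wierman, P. Shenoy. Learning-augmented competitive algorithms for spatiotemporal online allocation with deadline constraints. *POMACS* 9(1), 2025. arXiv:2408.07831.

[2] The authors of [1]. Online conversion with switching costs: robust and learning-augmented algorithms. arXiv:2310.20598.

[3] The authors of [1]. Chasing convex functions with long-term constraints. *ICML*, 2024.

[4] Y. Emek, P. Fraigniaud, A. Korman, A. Rosén. Online computation with advice. *Theoretical Computer Science*, 2011.

[5] K. Abdel Sadek, M. Eliáš. Algorithms for caching and MTS with reduced number of predictions. *ICLR*, 2024.

[6] J. W. Mikkelsen. Randomization can be as helpful as a glimpse of the future in online computation. *ICALP*, 2016.

[7] C. Coester, A. Tudose, A. Turoczy. Learning-augmented online minimization with dual predictions. arXiv:2606.05380.

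[8] S. Li, Y. Li, K. He. Compressing value predictions for learning-augmented metrical task systems. arXiv:2609.33580.

[9] B. Awerbuch, Y. Azar, A. Fiat, T. Leighton. Making commitments in the face of uncertainty: how to pick a winner almost every time. *STOC*, 1996.

[10] J. Altschuler, K. Talwar. Online learning over a finite action set with limited switching. *COLT*, 2018.

[11] L. Devroye, G. Lugosi, G. Neu. Prediction by random-walk perturbation. *COLT*, 2013.

[12] A. Kalai, S. Vempala. Efficient algorithms for online decision problems. *JCSS*, 2005.

[13] Y. Bartal, M. Mendel. Multi-embedding of metric spaces. arXiv:cs/0408003.

[14] A. Borodin, N. Linial, M. Saks. An optimal on-line algorithm for metrical task system. *JACM*, 1992.

[15] J. Lorenz, K. Panagiotou, A. Steger. Optimal algorithms for $k$-search with application in option pricing. *Algorithmica*, 2009.

# Appendix

## A Proofs for Section 3

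If $k\Delta\le Q$, LEAD works whenever an admissible schedule does, until it stops. It pays at most $3\Delta$ per work slot, which proves Theorem 3.2 in this case.

Assume now that $\rho>1$. From $\rho\le2^h<2\rho$ we get
$$\Delta\le M\le2^{1-h}Q,\qquad k\Delta_h\le Q,\qquad k\Delta_{2h}\le2^{-h}Q.\tag{2}$$

Fix a phase $i$ and condition on everything before it. The functions $g_t$ and $V_t$ are then deterministic. We record three facts.

**Geometry.** A leaf is within $2\Delta_j$ of the last point of its level-$j$ ancestor. Hence leaves that split at level $j$ are within $8\Delta_j$ of each other. The witness used in a work slot is within $4e_t(a_t)$ of the leader.

**Gains.** We have $g_t(a)\in[1/2,1]$ if the level-$i$ ancestor of $a$ is open, and $g_t(a)=0$ otherwise. If $a,b$ split at level $j$, then
$$|g_t(a)-g_t(b)|\le\varepsilon_j.\tag{3}$$
This is trivial for $j\le i$. For $j>i$, consider their common ancestor at level $j-1$. If it is not open, then $e_t(a)=e_t(b)$. If it is open, both values are at most $\Delta_{j-1}$, so the gains differ by at most $\Delta_{j-1}/(2\Delta_i)=\varepsilon_j$.

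**Scores.** Since $w_{j+1}\le w_j/2$, distinct leaves satisfy $|\varphi(a)-\varphi(b)|<\pi(a,b)$. It follows that
$$V_t(a)\ge V_{t-1}(a)+g_t(a)\ \text{ for all }a,\quad\text{with equality for }a=a_t.\tag{4}$$
Indeed, suppose the maximum defining $V_t(a_t)$ were attained at $b\ne a_t$. Then $V_t(b)\ge V_t(a_t)+\pi(a_t,b)$, and $b$ would outscore $a_t$.

Let $\Psi_t$ be the largest score. It is nondecreasing, and (4) gives $\Psi_t-\Psi_{t-1}\le g_t(a_t)$. As $0\le\varphi\le2w_1$,
$$\sum_{t'\le t}g_{t'}(a_{t'})\ge\max_aV_t(a)-2w_1.\tag{5}$$

### A.1 The leader's gain

**Lemma A.1.** *If an admissible schedule works in $N^*$ of the first $t$ slots of the phase, then $\sum_{t'\le t}g_{t'}(a_{t'})\ge N^*-R_i/\Delta_i$.*

*Proof.* Let $u^*_1,u^*_2,\dots$ be its locations. We follow them with leaves $b_t=(v_0,\dots,v_{2h})$, starting from $b_1=(s,u_1^*,\dots,u_1^*)$. Whenever $d(u_t^*,v_j)>\Delta_j$ for some $j$, take the least such $j$ and reset $v_j,\dots,v_{2h}$ to $u_t^*$. Admissibility gives $j\ge1$, and minimality shows that the result is a leaf. After the update, $d(u_t^*,v_j)\le\Delta_j$ for all $j$.

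A reset triggered at level $j$ requires movement of more than $\Delta_j$ since $v_j$ was last assigned. There are thus at most $M/\Delta_j$ such resets. Using $\sum_j\sqrt{\varepsilon_j}\le i+3$,
$$\sum_t\pi(b_t,b_{t+1})\le\sum_j\frac{2w_jM}{\Delta_j}\le(2i+6)\frac{Q_i}{\Delta_i}.$$

Suppose the schedule works at price $p$ in slot $t$. The ancestor of $b_t$ at the deepest level $j$ with $p\le\Delta_j$ is open, so $e_t(b_t)\le2p+\Delta_{2h}$. Also $g_t\ge1-e_t/\Delta_i$ and $g_t\ge0$ always. By (2), the gains of $b_1,\dots,b_t$ sum to at least
$$N^*-\frac{2M+k\Delta_{2h}}{\Delta_i}\ge N^*-\frac{5Q_i}{\Delta_i}.$$

The recursion for $V$ shows that $\max V_t$ is at least this total gain minus the total penalty $\pi$. Finally, $2w_1\le2^{i/2}Q/M\le Q_i/\Delta_i$. Substituting into (5) proves the lemma. ∎

### A.2 The leader's movement

**Lemma A.2.** *The leader's expected movement during phase $i$ is $O((i+1)^2Q_i)$.*

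*Proof.* Continue computing leaders even after the phase ends. Let $\sigma$ be the first slot with $\max V_\sigma\ge k+2w_1$, or the deadline if there is none. This time does not depend on the $Z_\nu$. By (5), the phase is over by slot $\sigma$.

We have $2w_1\le2\rho Q/M\le2k$, and $\max V_t$ grows by at most 1 per slot. Therefore
$$\max V_\sigma\le4k,\qquad\Psi_\sigma-\Psi_0\le4k.$$

Call a slot $t\le\sigma$ *live* if some level-$i$ node is open. Choose one leaf below each level-$i$ node. In each live slot, $V$ rises by at least $1/2$ at one of the chosen leaves. So there are at most $8kn^i$ live slots.

For a level-$j$ node $\nu$, let $S(z)=\Pr[Z_\nu>z]$. The function $S(z)+n^{-i-j}$ is continuous, is proportional to $e^{-\kappa_jz}$ on $[0,w_j]$, and is constant on either side. Hence, for all $z$ and all $y\ge0$,
$$S(z+y)+n^{-i-j}\ge e^{-\kappa_jy}\big(S(z)+n^{-i-j}\big).\tag{6}$$

Leaders are almost surely unique. Fix a slot $t$ and all perturbations except $Z_\nu$. This fixes the best leaf below $\nu$. It also fixes a threshold $z$, possibly $-\infty$, such that this leaf is the leader exactly when $Z_\nu>z$. Its margin over the best leaf outside $\nu$ is then $Z_\nu-z$.

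*Step 1: the number of slots with positive gain.* Let $P_t=\Pr[g_t(a_t)>0]$. We claim that $\sum_{t\le\sigma}P_t=O(k)$. For $i=0$, this follows from the count of live slots.

For $i\ge1$, let $\nu$ be an open level-$i$ node. Every score below $\nu$ rises by at least $1/2$ in this slot. So if $Z_\nu>z+1/2$, then $\Psi_t-\Psi_{t-1}\ge1/2$. Apply (6) with $y=1/2$ and sum over the open level-$i$ nodes to get
$$P_t\le e^{\kappa_i/2}\big(2\,\mathbb E[\Psi_t-\Psi_{t-1}]+n^{-i}\big).$$
Summing over live slots gives at most $16e^{\kappa_i/2}k$. Moreover, $w_i=2^{-i/2}\rho\log n\ge2^{i/2-1}\log n$, and $\ln(1+n^{i+j})\le2(i+j)\log n$. Thus $\kappa_i\le8i\,2^{-i/2}\le9$, proving the claim.

*Step 2: changes of leader.* Suppose $a_{t-1}$ and $a_t$ split at level $j$, and let $\nu$ be the level-$j$ ancestor of $a_t$. By (4) and (3),
$$0<(V_t+\varphi)(a_t)-(V_t+\varphi)(a_{t-1})\le g_t(a_t)-g_t(a_{t-1})\le\varepsilon_j.$$
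So the slot is live, the best leaf below $\nu$ has positive gain, and $z<Z_\nu\le z+\varepsilon_j$. By (6), the last event has conditional probability at most $\kappa_j\varepsilon_j(S(z)+n^{-i-j})$.

Summing over $\nu$, a split at level $j$ has probability at most $\kappa_j\varepsilon_j(P_t+n^{-i})$. Summing over live slots, the expected number of such splits is $O(k\kappa_j\varepsilon_j)$. Each moves the leader by at most $8\Delta_j$, and
$$k\kappa_j\varepsilon_j\Delta_j\le2(i+j)\sqrt{\varepsilon_j}\;2^{-i/2}\,\frac{kM\Delta\log n}{Q}=2(i+j)\sqrt{\varepsilon_j}\,Q_i.$$
Since $\sum_j(i+j)\sqrt{\varepsilon_j}=O((i+1)^2)$, the lemma follows. ∎

### A.3 Proof of Theorem 3.2

**Progress.** Fix an admissible schedule, and let the *lead* be LEAD's work minus that schedule's work. Consider a prefix of phase $i$, and let $E$ be the sum of $e_t(a_t)$ over its work slots. LEAD's work in this prefix is exactly $\sum_tg_t(a_t)+E/(2\Delta_i)$. By Lemma A.1, the lead changes over the prefix by at least
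$$\frac{E/2-R_i}{\Delta_i}.$$
Within the phase, the lead therefore never drops more than $R_i/\Delta_i$ below its initial value. If the phase exhausts its budget, the lead has risen by at least $2R_i/\Delta_i\ge R_{i+1}/\Delta_{i+1}$, because $R_{i+1}\le R_i$.

In phase 0 the lead is never negative, since the root is open whenever the admissible schedule works. By induction, each phase $i\ge1$ starts with a lead of at least $R_i/\Delta_i$ and keeps it nonnegative. Once LEAD has worked in $k$ slots, it cannot be overtaken.

**Cost.** Every witness is a witness of the root, which gives the claims about range and prices. By the triangle inequality, LEAD pays no more than a player who follows the leader and makes a round trip to each witness used.

A round trip and its service cost at most $9e_t(a_t)$. By (2), these costs total at most
$$9\sum_{i<h}(6R_i+\Delta_i)+9k\Delta_h=O(Q).$$
Moving to the initial leader of each phase costs at most $4\Delta(h+1)=O(Q)$ in total. The remaining movement has expectation $O(\sum_i(i+1)^2Q_i)=O(Q)$ by Lemma A.2. ∎

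## B Proofs for Section 4

### B.1 Proof of Theorem 4.1

**Lemma B.1.** *Apply the quota rule to a set of slots of which the reference uses $m$. For a suitable $c^*$, the rule accepts at least $m$ slots, with total price at most $3M$.*

*Proof.* The $m$ slots of the set with the smallest $\underline p_t$ have total price at most $M$. So at most $\lfloor M/2^c\rfloor$ of them have class $c$. Let $c^*$ be their largest class, or $-1$ if $m=0$.

Every slot of the set with a lower class is among these $m$. All such slots are accepted, at total price at most $M$. The quota for class $c^*$ supplies the remainder, at total price at most $2M$. ∎

Each of $M$ and $c^*$ takes $O(\log\log4\theta)$ bits. We use Algorithm 2 when $D\le(\log n)/r$, and Algorithm 3 otherwise.

**Algorithm 2.** If $D>M$, the reference is admissible. Since $k\le M<D$, the expected cost is $O(Mf(k))=O(Mf(D))$.

Suppose $D\le M$. Whenever the reference pays more than $D$ in a slot with $\underline p_t\le D$, let it detour to a cheapest point. Each detour costs at most $2D$, so the total cost remains at most $3M$. Now omit its work in slots with $\underline p_t>D$. The result is admissible, so LEAD completes at least as much work.

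LEAD never works in a slot with $\underline p_t>D$, and Lemma B.1 supplies the omitted work. The deadline is therefore met. LEAD costs $O(Mf(D))$ in expectation, as $k\le M$. A slot accepted by the quota rule costs at most $\underline p_t+2D\le3\underline p_t$ including travel, so these slots cost at most $9M$.

**Algorithm 3.** We have $\sum_lM_l\le2M$, so the $M_l$ can be written in unary using $3m$ bits. With the points $s_2,\dots,s_m$, this takes at most $5(m-1)\log n+3\le rk+3$ bits.

Suppose run $l$ starts no later than segment $l$. The schedule that waits at $s_l$ and then follows that segment is admissible. By Theorem 3.2, run $l$ ends no later than segment $l$. By induction, the deadline is met.

Run $l$ costs $O(M_lf(N))$ in expectation, and reaching $s_{l+1}$ afterward costs at most $3M_l$. This move can be postponed until the next work slot. The total is $O(Mf(N))=O\big(M(1+f((\log n)/r))\big)$. Adding the switching cost completes the proof. ∎

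### B.2 Proof of Theorem 4.2

It suffices to prove the spatial and temporal terms separately. Every price will be either 1 (*cheap*) or $\theta$.

**The spatial term.** Take the uniform metric with an integer distance $1\le\ell\le D$, and set $\beta\equiv0$. Make each point cheap in each slot independently with probability $q$.

For a deterministic rule, let $F$ count the slots $t$ in which $u_{t-1}$ is cheap. Since $u_{t-1}$ depends only on earlier prices, $F\sim\mathrm{Bin}(T,q)$. In any other slot, work $x_t$ costs at least $\ell x_t$, through either a move or the price $\theta\ge\ell$. A feasible run thus has
$$\mathrm{cost}\ge\ell(k-F).\tag{7}$$

Offline, divide time into blocks of length $\ell$, and spend each block at a point with the most cheap slots. If this finds $k$ cheap slots, then $\mathrm{OPT}\le T+k$.

*Construction 1.* Let $\ell=\lfloor\min\{D,(\log n)/(5+2r)\}\rfloor$, and suppose $\ell\ge1$. Take $q=n^{-1/\ell}$ and $T=\ell\lceil2k/\ell\rceil$.

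A block has an entirely cheap point with probability $1-(1-1/n)^n>0.6$. By the law of large numbers, $\mathrm{OPT}\le3k+\ell$ with probability $1-o(1)$. On the other hand,
$$\Pr[F\ge k/2]\le2^Tq^{k/2}\le2^{\ell-(r+1/2)k}.$$
Lemma 2.2 and (7) give ratio at least $(1-o(1))\ell/6$.

*Construction 2.* Let $b=\lceil(\log n)/4\rceil$ and $m=\lfloor\min\{D/b,10^{-6}/r\}\rfloor$, and suppose $m\ge1$. Take $\ell=bm$ and $q=1/2$.

Let $S_u$ be the number of cheap slots minus the number of expensive slots at $u$ in one block. A sum $Y$ of $m$ independent signs has $\mathbb EY^2=m$ and $\mathbb EY^4\le3m^2$. By the Paley–Zygmund inequality and symmetry, $\Pr[Y\ge\sqrt m/2]\ge3/32>1/16$. Splitting the block into $b$ parts gives
$$\Pr[S_u\ge b\sqrt m/2]\ge16^{-b}\ge\frac1{16n}.$$
Some $u\ne s$ reaches this value with probability at least $1-e^{-1/32}>1/40$. Independently, $S_s\le0$ with probability at least $1/2$. Therefore
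$$\mathbb E\max_uS_u=\mathbb E\big[\max_uS_u-S_s\big]\ge\frac{b\sqrt m}{160}.$$
The offline schedule thus finds an expected fraction of at least $1/2+\delta$ cheap slots, where $\delta=1/(320\sqrt m)$.

Let $T$ be the least multiple of $\ell$ with $T(1+\delta)/2\ge k$. Then $\mathrm{OPT}\le2T$ with probability $1-o(1)$. Hoeffding's inequality gives
$$\Pr\big[F\ge T(1/2+\delta/4)\big]\le e^{-T\delta^2/8}\le2^{-k/(819200\,m)}.$$
As $r\le10^{-6}/m$, Lemma 2.2 applies. With (7), it gives ratio at least $(1-o(1))\ell\delta/8=\Omega(b\sqrt m)$.

*Combining the constructions.* Put $K=\min\{D,(\log n)/r\}$. If $m\ge1$, Construction 2 gives $\Omega(\sqrt{K\log n})$. If $m=0$, then $r>10^{-6}$ or $D<b\le\log n$. In either case $\min\{D,(\log n)/(5+2r)\}=\Omega(K)$. Construction 1 then gives $\Omega(K)$, as does the trivial bound of 1 if its $\ell$ is zero. In all cases the ratio is $\Omega(f(K))$.

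**The temporal term.** Set $\beta\equiv\tau$ and give all points the same price. Let $\xi_t$ indicate a cheap slot, independently with probability $q=2^{-2r-4}$. Choose $T$, exponential in $k$, so that $k$ consecutive cheap slots occur with probability $1-o(1)$. When they do, $\mathrm{OPT}\le k+2\tau$.

Fix a deterministic rule, and truncate its work levels once their sum reaches $k$. This increases neither its service cost nor $\sum_t(x_t-x_{t-1})^+$. Let $F=\sum_tx_{t-1}\xi_t$. A feasible run satisfies
$$k\le\sum_tx_t(1-\xi_t)+\sum_t(x_t-x_{t-1})^++F.$$
Since $\theta\ge\tau$, its cost is at least $\tau(k-F)$.

By convexity, $\mathbb E[q^{-x_{t-1}\xi_t}\mid\text{past}]\le1+x_{t-1}\le e^{x_{t-1}}$. So $\prod_tq^{-x_{t-1}\xi_t}e^{-x_{t-1}}$ is a supermartingale, and $\mathbb E\,q^{-F}\le e^k$. Hence
$$\Pr[F\ge k/2]\le e^kq^{k/2}=(e/4)^k\,2^{-rk}.$$
Lemma 2.2 gives ratio at least $(1-o(1))\tau/2$. ∎

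### B.3 Proof of Theorem 4.3

For the upper bound, run Algorithm 2 with $M=\lceil\mathrm{OPT}\rceil$ and $c^*=\lfloor\log\theta\rfloor$. Raising $c^*$ only adds accepted slots, so the deadline is still met. Each class costs at most $6M$, including travel.

For the lower bound, $\lceil\mathrm{OPT}\rceil$ has $o(k)$ bits, so Theorem 4.2 applies with $r=0$. It remains to prove $\Omega(\log\theta)$. We may assume $J=\lfloor(\log\theta)/4\rfloor\ge1$. Take $k$ divisible by $4^J$, set $\beta\equiv0$, and give all points the same price.

Stage $j$ consists of $k/4^j$ slots of price $1+4^j$. For $1\le j\le J$, input $I_j$ presents stages $J,J-1,\dots,j$. It then presents $k-k/4^j$ slots of price 1, and price $\theta$ until $T=3k$. Every $I_j$ has $\mathrm{OPT}=2k$, so the advice does not distinguish them.

Let $W_j$ be the expected work done by the end of stage $j$, with $W_{J+1}=0$. If $W_j<k/(2\cdot4^j)$ for some $j$, the expected cost on $I_j$ is at least $\theta k/(2\cdot4^j)\ge k\sqrt\theta/2$. Otherwise, the expected cost on $I_1$ is at least
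$$\sum_j4^j(W_j-W_{j+1})\ge\frac34\sum_j4^jW_j\ge\frac{3Jk}8 .$$
Both cases give ratio $\Omega(\log\theta)$. ∎

### B.4 Proof of Corollary 4.4

The algorithms of Theorem 4.1 move only in work slots. With mandatory allocation, they pay at most $2\theta k$ under any advice, switching included. This proves the claim if $\gamma\ge\theta/2$.

Otherwise $z=\theta/\gamma>2$. The logarithm in (1) is at least $y+y^2/2$, where $y=(z-1)/(\theta-1)$. Substituting gives
$$\epsilon\ge\frac{(z-1)^2}{2z}+\frac{D(z-1)}z\ge\frac z8+\frac D2 .$$
So $D\le2\alpha$ and $\theta/\alpha\le8\gamma$.

Now use the following algorithm. Accept every slot with $\underline p_t\le\alpha$. If the advised $M$ is at most $\theta k/\alpha$, also apply the quota rule to all slots, with its total price capped at $3M$. Movement, switching and the slots with $\underline p_t\le\alpha$ cost $O(\alpha k)$.

*Consistency.* If $M\le\theta k/\alpha$, Lemma B.1 shows that mandatory allocation is never needed. The cost is then $O(\alpha k+M)$. Otherwise the cost is at most $2\theta k\le4\alpha\,\mathrm{OPT}$.

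*Robustness.* The quota rule spends at most $3\theta k/\alpha$. If mandatory allocation occurs, the player finishes in slot $T$, so it accepts every slot with $\underline p_t\le\alpha$. The reference shows that there are at least $k-\mathrm{OPT}/\alpha$ such slots. Mandatory work therefore costs at most $\theta\,\mathrm{OPT}/\alpha$. Since $\alpha\le\sqrt\theta$, the ratio is $O(\theta/\alpha)=O(\gamma)$. ∎

## C Proofs for Section 5

**Part 1.** Apply the quota rule to all slots. By Lemma B.1, the total cost is at most $3M+(D+2\tau)k$.

**Part 2.** The term $\tau$ follows from Theorem 4.2. For the term $D$, assume $D>1$ and set $\beta\equiv0$. Let $m=\lfloor(n-1)/2\rfloor$. The input has $k$ rounds of $m+1$ slots.

In a given round, let $z_0$ be the previous round's target, or $s$ in the first round. Fix disjoint pairs $A_1,\dots,A_m\subseteq X\setminus\{z_0\}$. Draw each $z_i\in A_i$ independently and uniformly. The round's target is $z_m$.

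- In slot $i\le m$, the points of the *group* $\{z_{i-1}\}\cup A_i$ are at mutual distance $1/m$. All other distances are $D$, and all prices are $\theta$.
- In slot $m+1$, all distances are $D$. The target has price 1, and every other point has price $\theta$.

These distances are ultrametrics. Following $z_0,\dots,z_m$ in every round shows that $\mathrm{OPT}\le2k$.

Call a round *good* if the player ends it at the target and makes no move of cost $D$. Call it *lucky* if it is good and the player starts it at $z_0$.

In a lucky round, the player is in $\{z_0\}\cup A_1\cup\dots\cup A_{i-1}$ before slot $i$. It can enter $A_i$ in that slot only from $z_{i-1}$. By backward induction from the target, it is at $z_i$ after slot $i$ for every $i$. But $z_i$ is first revealed in slot $i+1$. So, given the past, a round is lucky with probability at most $2^{-m}$. The probability of at least $k/2$ lucky rounds is at most
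$$2^k\,2^{-mk/2}\le2^{-(r+1/2)k}.$$

A good round is lucky if it is the first round or follows a good round. With fewer than $k/2$ lucky rounds, more than $k/4$ rounds are therefore not good. Each of these contains a move of cost $D$ or misses its cheap slot. There are only $k$ cheap slots, so each miss forces a unit of work at price $\theta\ge D$. The cost is at least $Dk/4$, and Lemma 2.2 gives ratio at least $(1-o(1))D/8$.

**Part 3.** Cut the reference into $k$ *legs*, each ending with a work slot. Replace any loop within a leg by waiting. A leg then visits distinct points $v_0,\dots,v_m$.

Give each $v_j$ with $j\ge1$ an *allowance*, equal to the cost of the move into it rounded up to a multiple of $\mu=M/(nk)$. Round the leg's price up in the same way. Each leg has at most $n$ rounded quantities, so all allowances sum to at most $2M=2nk\mu$.

Consider the following rule. In each slot, from $v_j$, move to the point $v_{j'}$ with the largest index $j'>j$ whose current distance is within its allowance, if there is one. Then, if at $v_m$ and the price is within its allowance, work and pass to the next leg. This rule costs at most $2M$.

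Order positions first by leg and then by index. The rule is never behind the reference, by induction on time. In one slot the reference advances at most one index, and possibly works. If both are at the same point of the same leg and the reference moves, the rule moves at least as far. If the reference works while the rule is in the same leg, the rule is at $v_m$ and also works. Hence the rule meets the deadline.

The oracle simulates this rule. For each leg it sends the set of points that the rule visits, the identity of the last point, and their allowances together with the price allowance. Allowances are written in unary, in units of $\mu$ and in a fixed order of $X$. With $M$, this takes $O(nk+\log\log4\theta)$ bits.

The player moves to a listed, unvisited point whenever its distance is within its allowance. At the last point, it works as the rule does. This reproduces the simulated rule. If several later points are within their allowances, the rule jumps to the last of them and never visits the others in that leg, so only that one is listed. The total cost is at most $2M+2\tau k=O(1+\tau)\,\mathrm{OPT}$. ∎
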